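\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\tp}{\mathrm T}
\newcommand{\Wb}{\overline W_1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
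\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Model Selection and Parameter Estimation for Multidimensional Location Mixtures with an Unknown Component Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mixtures of $k$ translates of an \emph{unknown} distribution $F$ on $\R^d$. Fourier methods for location mixtures usually divide the empirical characteristic function by that of $F$. We show that for $d\ge2$ this division is unnecessary, because the zeros of the characteristic function of the mixture carry the mixing distribution.

We let $F$ range over the distributions whose characteristic function does not wind around the origin. This class contains every law with a nonvanishing characteristic function, every symmetric law, every linear image of independent variables, and all their convolutions. If the means are collinear or some weight is at least $1/2$, the mixture cannot be told from a single component. We prove that generically there is no other obstruction. Let $d\ge2$ and $k\ge3$, and let the characteristic function of $F$ be nonzero almost everywhere. Then, on an open set of full measure among the mixtures with all weights below $1/2$, the order, the weights and the relative positions of the means are identifiable and depend on the observed law in a locally Lipschitz way. Given one finite moment of any positive order, an estimator that knows neither $F$ nor a bound on $k$ selects the order and attains the parametric rate $n^{-1/2}$.

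For $k\ge5$ affinely independent means with comparable weights, we also give a spectral algorithm built on a Fourier covariance matrix of gradients at the near-zeros of the empirical characteristic function. Its time and sample complexity are polynomial whenever the unknown $F$ has polynomially bounded Fourier decay, however much the components overlap.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} location mixtures; model-order selection; semiparametric identifiability; Fourier methods; mean estimation.

\section{Introduction}
A finite location mixture describes a population of $k$ groups that share one shape and differ in position. An observation has the form
\begin{equation}\label{eq:model}
x=\mu_I+\varepsilon\in\R^d,\qquad \PP(I=i)=w_i,\qquad \varepsilon\sim F\ \text{independent of }I.
\end{equation}
The choice $F=\mathcal N(0,\Sigma)$ gives the Gaussian mixture with a common covariance matrix. The two basic tasks are to select the order $k$ and to estimate the weights $w_i$ and the locations $\mu_i$, which we call means.

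Much is known when $F$ is specified. Liu and Zhang \cite{LZ} remove a known Gaussian factor from the empirical characteristic function, read $k$ from the spectrum of a Fourier covariance matrix, and estimate the means at the rate $n^{-1/2}$. At separation $\Delta$ they place the sample complexity of order selection between $\Delta^{-(4k-4)}$ and $\Delta^{-(8k-8)}$. Gassiat and Naulet \cite{GN} have since shown that the first exponent is the right one, and Bui \cite{Bui} has found minimax estimation rates for Gaussian components with unknown $\Sigma$. Kalavasis, Kothari, Li and Zampetakis \cite{KKLZ} give a polynomial-time algorithm for a known $F$ whose characteristic function decays slowly. All these guarantees require the component family to be correct. Order selection is especially sensitive to this, since one skewed or heavy-tailed group is fitted by more and more Gaussians as $n$ grows; see \cite{CCB} for a Bayesian form of this failure.

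When $F$ is unknown it must be restricted, because every law is a one-component mixture of itself. The existing restrictions are based on symmetry or on a dependence structure. For symmetric $F$ on the line, identifiability was studied for $k=2$ in \cite{BMV} and for $k\le3$ in \cite{HWH}, and a $\sqrt n$-consistent Fourier estimator for $k=2$ appears in \cite{BV}. Gassiat and Rousseau \cite{GR} allow any $F$, but need the labels of successive observations to be dependent. The closest result to ours is that of Gassiat, Le Corff and Leh\'ericy \cite{GLL}. They identify very general light-tailed signals, provided that the noise splits into two known independent blocks. None of these results covers independent observations whose components are skewed and have dependent coordinates.

We use a different source of information. For $d\ge2$, a complex function on $\R^d$ can have zeros around which its phase winds. Such zeros survive small perturbations, and multiplication by an unknown nonvanishing function does not move them. Kutlu \cite{Kutlu} used stable zeros to show that quasi-infinitely divisible laws are not dense for $d\ge2$. Zeros have also been used for blind deconvolution: Lane and Bates \cite{LB} separate compactly supported images through the complex zero sets of their transforms, and complex zeros underlie \cite{GLL}. We show that the \emph{real} zeros, which exist without tail assumptions and can be located at the rate $n^{-1/2}$, determine a finite mixture.

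\subsection{Problem Setting}
We observe independent samples $x_1,\dots,x_n$ from \eqref{eq:model}. Their law is $\nu*F$, where $\nu=\sum_{i=1}^kw_i\delta_{\mu_i}$ has positive weights and distinct atoms. Its characteristic function is
\[
\phi(t)=y(t)\psi(t),\qquad y(t)=\sum_{i=1}^kw_ie^{\iota\ip{\mu_i}{t}},\qquad \psi(t)=\E e^{\iota\ip{\varepsilon}{t}}.
\]
We call $F$ \textbf{winding-free}, and write $F\in\cW$, if $\psi\circ\gamma$ has winding number zero about the origin for every closed curve $\gamma$ in $\R^d$ on which $\psi$ does not vanish. Let $\cM_m$ be the set of pairs $(\nu',F')$ in which $\nu'$ has at most $m$ atoms and $F'\in\cW$. A translation can be passed between $\nu$ and $F$, so the loss is the Wasserstein distance modulo translation,
\[
\Wb(\nu,\nu')=\inf_{a\in\R^d}W_1(\nu,\nu'*\delta_a).
\]

\subsection{Our Contributions}
Our main result is a dichotomy. If the means are collinear or $w_{\max}\ge1/2$, the mixture is also a one-component model (Theorem~\ref{thm:lower}). In all other cases, under conditions that hold for almost every $\nu$, no model with fewer atoms comes close to the observed law, and any two models in $\cM_k$ near that law satisfy
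\[
\Wb(\nu_1,\nu_2)\le C\,d_{\rm TV}(\nu_1*F_1,\nu_2*F_2)
\]
(Theorem~\ref{thm:stable}). The laws $F_1$ and $F_2$ may differ, and need have no density, moments, symmetry or independence structure. No separation between the components is required, and $k$ may be arbitrarily large already in the plane. For $k\ge5$ the conditions are explicit: if $\psi$ has no zeros and the differences $\mu_i-\mu_1$ are linearly independent over $\mathbb Q$, the mixture is identifiable \emph{if and only if} its means are not collinear and $w_{\max}<1/2$. Thus non-collinearity, which is the main difficulty in \cite{LZ}, is what allows the component distribution to be unknown.

The stability bound yields consistent order selection and the optimal rate $n^{-1/2}$ for a minimum-distance estimator (Theorem~\ref{thm:rate}). One estimator serves for the whole class $\cW$, so the user does not have to decide whether the components are symmetric, have independent coordinates, or are infinitely divisible.

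We do not claim that this estimator can be computed efficiently. For $5\le k\le d+1$ affinely independent means we therefore give a second method, which uses two eigendecompositions and a linear least-squares problem, and we prove polynomial bounds for it (Theorem~\ref{thm:alg}).

\subsection{Paper Organization and Notations}
Section~\ref{sec:select} treats identifiability, stability and order selection for general $k$. Section~\ref{sec:mean} presents the polynomial-time algorithm. The proofs are in Appendix~\ref{app:proofs}, and two auxiliary lemmas are in Appendix~\ref{app:aux}.

We write $\iota=\sqrt{-1}$, $\norm\cdot$ for the Euclidean or Frobenius norm, $e_i$ for coordinate vectors, and $u^m=\prod_iu_i^{m_i}$. The empirical characteristic function is $\hat\phi_n(t)=\frac1n\sum_je^{\iota\ip{x_j}{t}}$. Primes and subscripts on $y,\psi,\phi$ match those on $\nu,F$. We use the norm
\[
\norm h_*=\sup_{t\in\R^d}\frac{|h(t)|}{1+\norm t}.
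\]
On characteristic functions it metrizes locally uniform convergence, and it is at most twice the total variation distance.

\section{Model Selection and Identifiability}\label{sec:select}

\subsection{Winding-Free Distributions and a Lower Bound}
We first record how large the class $\cW$ is.

\begin{proposition}\label{prop:class}
The class $\cW$ is closed under translation and convolution. It contains $F$ if $\psi$ has no zeros, if $F$ is centrally symmetric, if $\re\psi\ge0$, or if $F$ is supported on a line. In particular, it contains every infinitely divisible law, and the law of $As$ for every matrix $A$ and every random vector $s$ with independent coordinates.
\end{proposition}

Examples include Gaussian laws with any covariance, Student and stable laws, skewed generalized hyperbolic laws, and uniform laws on symmetric bodies. The next theorem describes what cannot be done in this class.

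\begin{theorem}[Obstructions]\label{thm:lower}
\begin{enumerate}
\item[(i)] If the means are collinear or $w_{\max}\ge1/2$, then $\nu*F\in\cW$ for every $F\in\cW$. If $\nu'$ is another such mixing distribution, there are $F_1,F_2\in\cW$ with $\nu*F_1=\nu'*F_2$.
\item[(ii)] Let $\psi\ge0$, $\max_i\norm{\mu_i}\le R$ and $\epsilon=\sup_{\norm t\ge\pi/(2R)}\psi(t)$. There is a one-component model $P_0\in\cW$ such that every estimator $\hat k$ satisfies
\[
\PP_{\nu*F}(\hat k=1)+\PP_{P_0}(\hat k\ne1)\ge1-n\epsilon .
\]
\end{enumerate}
\end{theorem}

Part (i) covers every mixture with $d=1$ or $k\le2$, and shows that knowing $k$ does not help in these cases. Part (ii) gives a price for not knowing $F$. If $F$ happens to be $\mathcal N(0,I_d)$, then of the order of $\exp(\pi^2/(8R^2))$ samples are necessary.

\subsection{Zeros of the Characteristic Function and Closed Polygons}
Let $\HH=\{u\in\C^k:\sum_iu_i=0\}$ and define
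\[
u(t)=\bigl(w_ie^{\iota\ip{\mu_i}{t}}\bigr)_{i=1}^k,\qquad g(u)=\sum_{i=1}^ku_i\mu_i\in\C^d .
\]
Then $\nabla y(t)=\iota g(u(t))$. Also, $y(t)=0$ exactly when the numbers $u_i(t)$ are the sides of a closed polygon in $\C$. We therefore introduce the \textbf{polygon space}
\[
\cP=\{u\in\HH:\ |u_i|=w_i\text{ for all }i,\ \text{and the }u_i\text{ are not all parallel}\}.
\]
In the coordinates $u_i=w_ie^{\iota\theta_i}$ it is cut out by two real equations with independent differentials, so it is a real-analytic manifold.

A vector $u\in\HH$ is \textbf{regular} if $\re g(u)$ and $\im g(u)$ are linearly independent. A zero $t$ of $y$ is regular if $u(t)$ is. We write $\cZ$ for the set of regular zeros of $y$ at which $\psi\ne0$. Finally, let $E\subset\HH$ consist of the vectors that are not regular, together with those at which some nonconstant rational function on $\HH$, homogeneous of degree zero and with rational coefficients, takes a real value. Our assumptions are the following.
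\begin{enumerate}
\item[(A1)] The means are not collinear, and $w_{\max}<1/2$.
\item[(A2)] The vectors $\mu_2-\mu_1,\dots,\mu_k-\mu_1$ are linearly independent over $\mathbb Q$.
\item[(A3)] The set $\cZ$ is dense in the set of regular zeros of $y$.
\item[(A4)] Either $k\ge5$, or $E\cap\cP$ has measure zero in $\cP$.
\end{enumerate}
Condition (A1) is necessary by Theorem~\ref{thm:lower}, and (A3) is automatic when $\psi$ has no zeros. In general, (A2)--(A4) exclude only a null set.

\begin{proposition}\label{prop:generic}
Let $d\ge2$ and $k\ge3$, and suppose that $\psi\ne0$ almost everywhere. Then (A1)--(A4) hold for Lebesgue-almost every $(w,\mu_1,\dots,\mu_k)$ with $w_{\max}<1/2$.
\end{proposition}

In the plane the regular zeros are isolated points. Nevertheless they explore the whole polygon space, however large $k$ is. By a \emph{character} we mean a homomorphism from $(\R^d,+)$ to the unit circle, not necessarily continuous.

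\begin{lemma}\label{lem:fill}
Assume (A1)--(A4) and $\mu_1=0$.
\begin{enumerate}
\item[(a)] Regular polygons are dense in $\cP$.
\item[(b)] Every regular $u\in\cP$ with $u_1=w_1$ equals $(w_i\chi(\mu_i))_i$ for some character $\chi$. For any such $\chi$, any finite $\Xi\subset\R^d$ and any unit vector $v$, there are $t_r\in\cZ$ with
\[
\norm{t_r}\to\infty,\qquad t_r/\norm{t_r}\to v,\qquad u(t_r)\to u,\qquad e^{\iota\ip{\xi}{t_r}}\to\chi(\xi)\quad(\xi\in\Xi).
\]
\item[(c)] The vectors $u(t)$, $t\in\cZ$, span $\HH$.
\end{enumerate}
\end{lemma}

\subsection{Rigidity and Stability Analysis}
At a point $t\in\cZ$ the function $\phi$ is differentiable even if $\psi$ is not, and $\nabla\phi(t)=\psi(t)\nabla y(t)$. The observed law thus reveals both the position of the zero and the complex line spanned by $\nabla y(t)$. The central step of the paper is that these data determine $\nu$.

\begin{proposition}[Rigidity]\label{prop:rigid}
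Assume (A1)--(A4). Let $\nu'*F'=\nu*F$, where $\nu'$ has at most $k$ atoms and $F'$ is any probability law. If $y'$ vanishes on $\cZ$, then $\nu'$ is a translate of $\nu$ and $F'$ is the opposite translate of $F$.
\end{proposition}

The phase of $\phi$ winds once around each point of $\cZ$. A winding-free $F'$ cannot account for this winding, so a competing model must place a zero of $y'$ nearby. This leads to our main theorem.

\begin{theorem}[Identifiability and Lipschitz stability]\label{thm:stable}
Let $F\in\cW$ and assume (A1)--(A4). There are $\epsilon_0,C_0>0$, depending on $(\nu,F)$, with the following property. If $(\nu_1,F_1),(\nu_2,F_2)\in\cM_k$ satisfy $\norm{\phi_j-\phi}_*\le\epsilon_0$ for $j=1,2$, then $\nu_1$ and $\nu_2$ have exactly $k$ atoms and
\[
\Wb(\nu_1,\nu_2)\le C_0\norm{\phi_1-\phi_2}_* .
\]
In particular, $\nu*F$ has no representation in $\cM_{k-1}$, and its representation in $\cM_k$ is unique up to translation.
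\end{theorem}

\begin{remark}
The two models in the theorem need not satisfy (A2)--(A4), and their means are not assumed to be bounded. Since $\norm{y_1\psi-y\psi}_*\le W_1(\nu_1,\nu)$, the conclusion persists when $\nu$ is perturbed. For an $F\in\cW$ as in Proposition~\ref{prop:generic}, it therefore holds on an \emph{open} subset of full measure of $\{w_{\max}<1/2\}$. The constants come from a compactness argument and are not explicit.
\end{remark}

\subsection{The Estimator and Its Theoretical Guarantee}
We select the smallest order that fits the empirical characteristic function:
\begin{equation}\label{eq:est}
\hat d_m=\inf_{(\nu',F')\in\cM_m}\norm{\hat\phi_n-y'\psi'}_*,\qquad \hat k=\min\{m\ge1:\hat d_m\le n^{-1/4}\}.
\end{equation}
The minimum exists because $\hat d_n=0$. Let $(\hat\nu,\hat F)\in\cM_{\hat k}$ attain $\hat d_{\hat k}$ up to $1/n$. To make this choice measurable, take the first suitable element of a fixed countable dense family.

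\begin{theorem}[Order selection and the parametric rate]\label{thm:rate}
Adopt the setting of Theorem~\ref{thm:stable}, and fix $\alpha\in(0,2]$ and $M<\infty$. There are $n_0$ and $C$ for which the following holds. Let the samples come from any $(\nu_1,F_1)\in\cM_k$ with $\norm{\phi_1-\phi}_*\le\epsilon_0/2$ and $\E\norm{x_1}^\alpha\le M$. If $n\ge n_0$ and $e^{-\sqrt n/8}\le\delta<1$, then with probability at least $1-\delta$,
\[
\hat k=k\qquad\text{and}\qquad \Wb(\hat\nu,\nu_1)\le C\sqrt{\frac{\ln(2/\delta)}n}.
\]
\end{theorem}

\begin{remark}
The bound is uniform over an infinite-dimensional neighborhood of $(\nu,F)$. Its rate cannot be improved even when $F$ is known: moving mass $n^{-1/2}$ between two atoms changes $\nu$ by order $n^{-1/2}$ in $\Wb$, and changes the law of an observation by $O(1/n)$ in $\chi^2$-divergence.
\end{remark}

\section{Mean Estimation in Polynomial Time}\label{sec:mean}
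In this section $5\le k\le d+1$, and $k$ is still unknown. We are given numbers $\lambda,\beta\in(0,1]$ and $R,\kappa\ge1$ such that:
\begin{enumerate}
\item[(B1)] $\norm{g(a)}\ge\lambda\norm a$ for all $a\in\HH\cap\R^k$;
\item[(B2)] $w_{\max}\le\kappa w_{\min}$ and $w_{\max}\le\frac12-\frac1\kappa$;
\item[(B3)] $\norm{\mu_i}\le R$, $\E\norm\varepsilon^4\le R^4$, and $|\psi(t)|\ge\beta$ for $\norm t\le T:=2\pi d\sqrt{d+1}/\lambda$.
\end{enumerate}
Condition (B1) quantifies affine independence. No genericity is assumed.

\subsection{The Fourier Covariance Matrix at the Zeros}
Move a translation into $F$ so that $\sum_i\mu_i=0$; this at most doubles $R$. Let $V=\spn\{\mu_i\}$, which has dimension $k-1$. Put $b(t)=\E\,\varepsilon e^{\iota\ip{\varepsilon}{t}}$ and $B(t)=\E\,\varepsilon\varepsilon^\tp e^{\iota\ip{\varepsilon}{t}}$. With $u=u(t)$ and $g=g(u)$,
\begin{equation}\label{eq:GH}
\begin{aligned}
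G(t)&:=\E\,xe^{\iota\ip{x}{t}}=\psi g+yb,\\
H(t)&:=\E\,xx^\tp e^{\iota\ip{x}{t}}=\psi\sum_iu_i\mu_i\mu_i^\tp+gb^\tp+bg^\tp+yB.
\end{aligned}
\end{equation}
At a zero of $y$, the vector $G$ lies in the complexification of $V$, whatever $F$ is. The covariance matrix of $G$ over enough zeros therefore has rank $k-1$ and range $V$.

Now identify $V$ with $\R^{k-1}$ and define
\[
S=\sum_i\mu_i\mu_i^\tp,\qquad \ell_i(v)=\mu_i^\tp S^{-1}v,\qquad \cT(v)=\sum_i\ell_i(v)\mu_i\mu_i^\tp .
\]
The $k$ vectors $z_i=(k^{-1/2},S^{-1/2}\mu_i)\in\R^k$ satisfy $\sum_iz_iz_i^\tp=I_k$, so they are orthonormal. Hence $\ell_i(\mu_j)=\delta_{ij}-1/k$, and $\ell_i(g(u))=u_i$ on $\HH$. At a zero of $y$, \eqref{eq:GH} becomes
\begin{equation}\label{eq:linear}
H=\cT(G)+G(b/\psi)^\tp+(b/\psi)G^\tp .
\end{equation}
Projecting away from $G$ on both sides removes the unknown $b/\psi$ and leaves a \emph{linear} equation for $\cT$.

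The map $\cT$ in turn gives the means. Write $\cT_{a;bc}=e_b^\tp\cT(e_a)e_c$. Substituting $\ell_i(\mu_j)=\delta_{ij}-1/k$ and $\sum_i\mu_i=0$ shows that
\begin{equation}\label{eq:S}
\sum_a\cT(e_a)e_a=0,\qquad S_{bc}=\frac k{k-2}\sum_{a,a'}\cT_{a;a'b}\,\cT_{a';ac},
\end{equation}
and that, for every $v$,
\begin{equation}\label{eq:pencil}
\begin{bmatrix}0&k^{-1/2}v^\tp S^{-1/2}\\ k^{-1/2}S^{-1/2}v&S^{-1/2}\cT(v)S^{-1/2}\end{bmatrix}=\sum_i\ell_i(v)z_iz_i^\tp .
\end{equation}
So the $z_i$ are eigenvectors of a known matrix. This last step is the whitening and diagonalization used by Hsu and Kakade \cite{HK}.

\subsection{The Algorithm and Its Convergence Guarantee}
No root finding is needed. We draw frequencies uniformly from a ball, as in the experiments of \cite{LZ}, and keep those at which $\hat\phi_n$ is small.

\begin{algorithm}[ht]
\caption{Model selection and mean estimation with unknown $F$}\label{alg}
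\Input{samples $x_1,\dots,x_n$, radius $T$, number of frequencies $L$, level $\eta$.}
Draw $t_1,\dots,t_L$ uniformly from the ball of radius $T$, and set $\cI=\{l:|\hat\phi_n(t_l)|\le2\eta\}$\;
For $l\in\cI$, compute the sample averages $\hat G_l,\hat H_l$ corresponding to $G(t_l),H(t_l)$\;
$\hat C\gets\frac1L\sum_{l\in\cI}\re(\hat G_l\hat G_l^*)$, and $\hat k\gets1+\#\{\text{eigenvalues of }\hat C\text{ above }\eta^{5/2}\}$\;
With $\hat V$ the matrix of the leading $\hat k-1$ eigenvectors, replace $\hat G_l$ by $\hat V^\tp\hat G_l$ and $\hat H_l$ by $\hat V^\tp\hat H_l\hat V$; let $P_l$ be the orthogonal projector onto $\hat G_l^\perp\subset\C^{\hat k-1}$\;
$\hat\cT\gets$ a minimizer of $\frac1L\sum_{l\in\cI}\norm{P_l(\cT'(\hat G_l)-\hat H_l)P_l^\tp}^2$ over the linear maps $\cT'$ with real coefficients, symmetric values and $\sum_a\cT'(e_a)e_a=0$\;
Form $\hat S$ from $\hat\cT$ by \eqref{eq:S}, and then the matrix \eqref{eq:pencil} with a standard Gaussian $v$\;
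For each unit eigenvector $(\hat z_{i0},\hat z_i')$ with $\hat z_{i0}\ge0$, set $\hat\mu_i\gets\hat S^{1/2}\hat z_i'$\;
For one $l\in\cI$, set $\hat w_i\propto|\hat\mu_i^\tp\hat S^{-1}\hat G_l|$ with $\sum_i\hat w_i=1$\;
\Output{$\hat k$ and $\hat\nu=\sum_i\hat w_i\delta_{\hat V\hat\mu_i}$.}
\end{algorithm}

Both the rank computation and the least-squares problem are well conditioned, because no cubic polynomial is small on all near-zeros. Let $u^\circ(t)=u(t)-\frac{y(t)}k\mathbf 1\in\HH$. For a homogeneous cubic $q$ on $\HH$, let $\norm q$ be its maximum modulus on the unit sphere. Below, $C$ denotes an absolute constant and $C_\kappa$ a constant depending only on $\kappa$.

\begin{lemma}\label{lem:cubic}
Assume $k\ge5$, (B1) and (B2), and let $t$ be uniform on the ball of radius $T$. Then $\PP(|y(t)|\le\eta)\le2k\eta$ for all $\eta>0$. Moreover, there is $K_0\le C_\kappa k^C$ such that, for all $\eta\le1/K_0$ and all homogeneous cubics $q$ on $\HH$,
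\[
\E\bigl[|q(u^\circ(t))|^2\,\mathbf 1\{|y(t)|\le\eta\}\bigr]\ge\eta^2\norm q^2/K_0 .
\]
\end{lemma}

\begin{theorem}[Polynomial time and sample complexity]\label{thm:alg}
Assume $k\ge5$ and (B1)--(B3), and let $\epsilon,\delta\in(0,1)$. One can choose $\eta,L,n$, depending only on $d,\lambda,\kappa,R,\beta,\epsilon,\delta$, so that Algorithm~\ref{alg} returns $\hat k=k$ and $\Wb(\hat\nu,\nu)\le\epsilon$ with probability at least $1-\delta$. The sample size and the number of arithmetic operations are at most
\[
C_\kappa\Bigl(\frac{dR}{\lambda\beta\epsilon\delta}\Bigr)^{C}.
\]
\end{theorem}

\begin{remark}
For an asymmetric Laplace law, $\psi(t)=(1-\iota\ip{m}{t}+\frac12t^\tp\Sigma t)^{-1}$, the quantity $1/\beta$ is polynomial in $d$, $R$ and $1/\lambda$. The same holds for every $F$ with slow Fourier decay in the sense of \cite{KKLZ}. That paper allows arbitrary means but needs $F$ as an input, whereas Algorithm~\ref{alg} needs only the bounds in (B3). For Gaussian $F$ the factor $1/\beta$ is exponentially large, and Theorem~\ref{thm:lower}(ii) shows that some dependence on the decay of $\psi$ is unavoidable. A polynomial-time counterpart of Theorem~\ref{thm:rate} for $k>d+1$ is not obtained here.
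\end{remark}

\appendix
\section{Proofs of Propositions and Theorems}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:class}}
\begin{proof}
If $\psi$ has no zeros, contracting $\gamma$ in $\R^d$ contracts $\psi\circ\gamma$ in $\C\setminus\{0\}$. This covers point masses and infinitely divisible laws. Winding numbers add under products, so $\cW$ is closed under convolution and translation.

If $\psi$ is real, or if $\re\psi\ge0$, then $\psi\circ\gamma$ avoids a ray from the origin. If $F$ is supported on the line $\R v$, then $\psi(t)=h(\ip vt)$, and $\ip v\gamma$ is a closed curve in an interval on which $h\ne0$; it can be contracted there. Finally, the law of $As$ is a convolution of laws supported on lines.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
(i) If $w_{\max}\ge1/2$, then $\re y\ge0$ once the heaviest atom is moved to the origin. In both cases Proposition~\ref{prop:class} gives $\nu\in\cW$, and hence $\nu*F\in\cW$. For the second claim take $F_1=\nu'*F$ and $F_2=\nu*F$.

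(ii) Let $P_0=(\nu*F+\epsilon\delta_0)/(1+\epsilon)$. We have $\re\phi(t)\ge0$ for $\norm t\le\pi/(2R)$, and $|\phi(t)|\le\epsilon$ otherwise. So $\re(\phi+\epsilon)\ge0$, and $P_0\in\cW$. The $n$-fold products of $P_0$ and $\nu*F$ are within $n\epsilon$ in total variation.
\end{proof}

\subsection{Proof of Proposition \ref{prop:generic}}
\begin{proof}
Collinearity and the failure of (A2) occur on a countable union of proper algebraic subsets.

For (A4), fix non-collinear means. The non-regular vectors form a proper real algebraic subset of $\HH$, and a nonconstant rational function is real only on a null set. Hence $E$ is a null set, invariant under scaling. On the vectors of $\HH$ whose entries are nonzero and not all parallel, the map $u\mapsto(|u_i|)_i$ is a submersion, because the $\theta$-derivative of $\sum_iw_ie^{\iota\theta_i}$ is onto $\C$. By Fubini's theorem, $E$ meets almost every fiber in a null set.

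For (A3), fix $w$ and let $\mathcal B$ be the set of configurations $\mu=(\mu_i)_i$ for which it fails. Failure means that some open ball with rational center and radius contains a regular zero but no point of $\cZ$. Containing a regular zero and containing a point of $\cZ$ are open conditions on the parameters, so $\mathcal B$ is a Borel set. Given $\mu$, choose a countable dense set $\{t_j\}$ of regular zeros; none of them is $0$. For invertible $A$, the points $A^{-\tp}t_j$ are dense among the regular zeros for the configuration $A\mu$. For almost every $A$, all of them lie in $\{\psi\ne0\}$. Thus, for every $\mu$, we have $A\mu\notin\mathcal B$ for almost every $A$. By Fubini's theorem $A^{-1}\mathcal B$ is null for some $A$, and so $\mathcal B$ is null.
\end{proof}

\subsection{Proof of Lemma \ref{lem:fill}}
\begin{proof}
(a) For $k\le4$ this follows from (A4). Let $k\ge5$, and suppose that a nonempty open subset of $\cP$ contains no regular polygon. On it, the Hermitian forms $\iota(\overline{g_p}\,g_q-\overline{g_q}\,g_p)$ vanish for all coordinates $p,q$ of $g=g(u)$. Since $\bar u_i=w_i^2/u_i$, they agree on $\cP$ with Laurent polynomials. By Lemma~\ref{lem:polygon}(b) they vanish on all of $\cP$. Lemma~\ref{lem:polygon}(c) then shows that $\mu_a-\mu_b$ is parallel to $\mu_{a'}-\mu_{b'}$ whenever the four indices are distinct. Two pairs that share an index are both disjoint from some third pair, since $k\ge5$. So all differences are parallel, contrary to (A1).

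(b) By (A2), the means $\mu_2,\dots,\mu_k$ freely generate a subgroup of $\R^d$. The assignment $\mu_i\mapsto u_i/w_i$ defines a homomorphism on it, which extends to $\R^d$ because the circle group is divisible.

Enlarge $\Xi$ to contain the means, and put $\pi(s)=(e^{\iota\ip\xi s})_{\xi\in\Xi}$. By Kronecker's theorem, the closure of $\pi(\R^d)$ is the group of points of the torus that satisfy every integer relation holding among the elements of $\Xi$. This group contains $\chi|_\Xi$. By compactness, the image of a ball of some radius $\varrho_r$ is $1/r$-dense in it, and then so is the image of every translate of that ball. Centering the ball at $r(1+\varrho_r)v$, we obtain $s_r$ with $\pi(s_r)\to\chi|_\Xi$, $\norm{s_r}\to\infty$ and $s_r/\norm{s_r}\to v$.

The functions $y(s_r+\cdot)$ converge in $C^1$ to $\sum_iu_ie^{\iota\ip{\mu_i}{\cdot}}$, which vanishes at $0$ and is a submersion onto $\C$ there. So $y$ has a regular zero at distance $o(1)$ from $s_r$. By (A3) there is $t_r\in\cZ$ with $t_r-s_r\to0$.

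(c) By (a) and (b), the complex span of these vectors contains $\cP$. Now use Lemma~\ref{lem:polygon}(a).
\end{proof}

\subsection{Proof of Proposition \ref{prop:rigid}}
\begin{proof}
We may assume that $\mu_1=0$.

\medskip\noindent\textbf{Step 1 (Parallel gradients).}
At $t\in\cZ$, both $y$ and $y'$ vanish, and $\psi,\psi'$ are continuous. Differentiating $y\psi=y'\psi'$ at $t$ gives $\psi(t)\nabla y(t)=\psi'(t)\nabla y'(t)$. The left side is nonzero. Hence $\nabla y'(t)$ is a nonzero complex multiple of $g(u(t))$.

\medskip\noindent\textbf{Step 2 (Lifting to the polygon space).}
Let $\Lambda=g(\mathbb Z^k\cap\HH)$. By (A2), $g$ is injective on $\mathbb Z^k\cap\HH$. Let $\xi_1,\dots,\xi_P$ represent the distinct cosets of $\Lambda$ that contain atoms of $\nu'$. The atoms in the $p$-th coset are $\xi_p+g(m)$ for $m$ in a set $N_p\subset\mathbb Z^k\cap\HH$, and $\sum_p|N_p|\le k$. Write their weights as $c_{p,m}w^m$, and set
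\[
f_p(u)=\sum_{m\in N_p}c_{p,m}u^m,\qquad Df_p(u)=\sum_{m\in N_p}c_{p,m}u^m\,m\in\HH .
\]
Both are homogeneous of degree zero. With $u=u(t)$,
\[
y'(t)=\sum_pe^{\iota\ip{\xi_p}t}f_p(u),\qquad
\nabla y'(t)=\iota\sum_pe^{\iota\ip{\xi_p}t}\bigl(f_p(u)\xi_p+g(Df_p(u))\bigr).
\]
Let $u\in\cP$ be regular, rotated so that $u_1=w_1$, and let $\chi$ be any character as in Lemma~\ref{lem:fill}(b). Passing to the limit along the points $t_r$ gives
\[
\sum_p\chi(\xi_p)f_p(u)=0,\qquad
\sum_p\chi(\xi_p)\bigl(f_p(u)\xi_p+g(Df_p(u))\bigr)\in\C\,g(u).
\]
We may multiply $\chi$ by any character $\chi_0$ that is trivial on $\Lambda$. The maps $\chi_0\mapsto\chi_0(\xi_p)$ are distinct homomorphisms on the group of such characters, so they are linearly independent. Therefore $f_p(u)=0$ and $g(Df_p(u))\in\C\,g(u)$ for each $p$.

By Lemma~\ref{lem:fill}(a), $f_p$ vanishes on $\cP$. Its $\theta$-gradient $\iota Df_p$ is thus a combination of the gradients $\iota u$ and $-\iota\bar u$ of the defining equations $\sum u_i=\sum\bar u_i=0$. Write $Df_p(u)=\alpha u+\alpha'\bar u$. If $u$ is regular, then $g(u)$ and $g(\bar u)=\overline{g(u)}$ are independent over $\C$, so $\alpha'=0$. By continuity,
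\begin{equation}\label{eq:lift}
f_p(u)=0\quad\text{and}\quad Df_p(u)\in\C\,u\qquad\text{for all }u\in\cP\text{ and all }p.
\end{equation}
A relation between gradients in $\C^d$ has become a relation in $\C^k$.

\medskip\noindent\textbf{Step 3 (Counting the atoms).}
Since $f_p(u)=0$, the vector $Df_p(u)$ lies in the span $U_p$ of the differences of elements of $N_p$. For $t\in\cZ$, Step 1 shows that some $Df_p(u(t))$ is nonzero, and then $u(t)\in U_p$ by \eqref{eq:lift}. Lemma~\ref{lem:fill}(c) now gives
\[
k-1\le\sum_p\dim U_p\le\sum_p(|N_p|-1)\le k-P .
\]
So $P=1$, and $N_1=\{m_1,\dots,m_k\}$ is affinely independent. Write $c_a=c_{1,m_a}>0$. The equations
\begin{equation}\label{eq:bary}
u=\sum_aL_a(u)m_a,\qquad\sum_aL_a(u)=0
\end{equation}
define linear forms $L_1,\dots,L_k$ on $\HH$ with rational coefficients, any $k-1$ of which are independent. Comparing \eqref{eq:bary} with \eqref{eq:lift}, we find
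\begin{equation}\label{eq:key}
c_au^{m_a}=\alpha(u)L_a(u)\qquad(u\in\cP,\ 1\le a\le k)
\end{equation}
for a scalar $\alpha(u)$. The left side is nonzero, and hence so are both factors on the right.

\medskip\noindent\textbf{Step 4 (Each $L_a$ is a multiple of a coordinate).}
Suppose first that $k\le4$. For $a\ne b$, the rational function $u^{m_a-m_b}L_b/L_a$ takes the real value $c_b/c_a$ on all of $\cP$. By (A4) it is constant on $\HH$. As $L_a$ and $L_b$ are not proportional, unique factorization shows that $L_a$ is proportional to some $u_i$.

Now let $k\ge5$. We use the moduli in \eqref{eq:key}, as in constant modulus source separation \cite{VP}. With $w_a'=c_aw^{m_a}$, the form $|L_a(u)/w_a'|^2-|L_b(u)/w_b'|^2$ vanishes on $\cP$. Write it as $u^*Au$ with $A$ real and symmetric. By Lemma~\ref{lem:polygon}(c), $A_{il}-A_{jl}=A_{il'}-A_{jl'}$ for distinct $i,j,l,l'$. Hence $r_i=\frac12(A_{ij}+A_{il}-A_{jl})$ does not depend on the choice of distinct $j,l\ne i$, and $A_{ij}=r_i+r_j$ for $i\ne j$. On $\HH$ we therefore have
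\[
(L_a/w_a')^2-(L_b/w_b')^2=u^\tp Au=\sum_i\gamma_iu_i^2,\qquad\gamma_i=A_{ii}-2r_i .
\]
The left side has rank two. If no $\gamma_i$ vanished, the right side would have rank at least $k-2\ge3$ on $\HH$. So some $\gamma_i$ vanishes, and then the rank is the number of nonzero $\gamma_i$. It follows that $\spn(L_a,L_b)$ is spanned by two coordinates. The same holds for $\spn(L_a,L_{b'})$ with a third index $b'$. These two planes meet in $\spn(L_a)$, and any four coordinates are independent on $\HH$. Hence $L_a$ is proportional to a coordinate.

\medskip\noindent\textbf{Step 5 (Conclusion).}
The $L_a$ are pairwise non-proportional, so after relabeling $L_a=\rho_au_a$. Since $\sum_aL_a=0$, all $\rho_a$ are equal. Taking $u=e_a-e_b$ in \eqref{eq:bary} gives $m_a-m_b=\tau(e_a-e_b)$ for a fixed integer $\tau$. By \eqref{eq:key},
\[
(u_a/u_b)^{\tau-1}=c_b/c_a\qquad\text{on }\cP .
\]
This forces $\tau=1$, by (A4) if $k\le4$ and by the last assertion of Lemma~\ref{lem:polygon}(c) if $k\ge5$. Then all $c_a$ are equal, and $m_a-e_a$ does not depend on $a$. So the atoms of $\nu'$ are a translate of the $\mu_a$, and their weights are proportional, hence equal, to the $w_a$. The claim about $F'$ follows because $y\ne0$ on a dense set.
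\end{proof}

\subsection{Proof of Theorem \ref{thm:stable}}
\begin{proof}
Assume $\mu_1=0$. If the theorem fails, there are sequences $(\nu_r,F_r)$ and $(\nu_r',F_r')$ in $\cM_k$ with $\phi_r,\phi_r'\to\phi$ such that, for each $r$, either one of the two has fewer than $k$ atoms or $\Wb(\nu_r,\nu_r')>r\norm{\phi_r-\phi_r'}_*$. For $t\in\cZ$, let $\Pi_t$ be the plane through $t$ spanned by $\re\nabla y(t)$ and $\im\nabla y(t)$. The derivative of $y|_{\Pi_t}$ at $t$ is invertible.

\medskip\noindent\textbf{Step 1 (Convergence of the factors).}
By L\'evy's continuity theorem, $\nu_r*F_r\to\nu*F$ weakly. We use shift-compactness \cite[Theorem III.2.2]{Par}: if $\nu_r*F_r$ is tight, then $\nu_r*\delta_{a_r}$ and $F_r*\delta_{-a_r}$ are tight for suitable $a_r$. After translating and passing to a subsequence, $\nu_r\to\nu_\infty$ and $F_r\to F_\infty$ weakly. Here $\nu_\infty$ has at most $k$ atoms and $\nu_\infty*F_\infty=\nu*F$.

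Fix $t\in\cZ$. On every small circle about $t$ in $\Pi_t$, the function $\phi$ is nonzero and has winding number $\pm1$. The same is true of $y_r\psi_r$ for large $r$. Since $F_r\in\cW$, the function $y_r$ has winding number $\pm1$, and so it vanishes somewhere inside the circle. Letting $r\to\infty$ and then shrinking the circle gives $y_\infty(t)=0$.

By Proposition~\ref{prop:rigid}, after a further translation $\nu_r\to\nu$ and $\psi_r\to\psi$ locally uniformly. As $\nu$ has $k$ atoms, so does $\nu_r$ for large $r$, and its weights and atoms converge after relabeling. Translating by $o(1)$, we keep its first atom at $0$. The same argument applies to $\nu_r'$. Denote the resulting parameter vectors by $\vartheta_r,\vartheta_r'\to\vartheta$.

\medskip\noindent\textbf{Step 2 (Finitely many zeros control the parameters).}
Let $(\dot w,\dot\mu)$ be a tangent vector at $\vartheta$, so that $\sum_i\dot w_i=0$ and $\dot\mu_1=0$. Suppose that the derivative of $y(t)$ in this direction vanishes on $\cZ$:
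\[
\sum_i\bigl(\dot w_i/w_i+\iota\ip{\dot\mu_i}t\bigr)u_i(t)=0\qquad(t\in\cZ).
\]
Divide by $\norm t$ and apply Lemma~\ref{lem:fill}(b). We get $\sum_i\ip{\dot\mu_i}vu_i=0$ for every unit vector $v$ and every regular polygon $u$. These polygons span $\HH$, so all $\dot\mu_i$ are equal, and hence zero. By Lemma~\ref{lem:fill}(c), all $\dot w_i/w_i$ are then equal, and hence zero.

The tangent space has finite dimension, so there are $t_1,\dots,t_J\in\cZ$ for which the map from the parameters to $(y(t_l))_{l\le J}$ has an injective derivative at $\vartheta$. This derivative is jointly continuous in the parameters and the points. Integrating it along the segment from $\vartheta_r$ to $\vartheta_r'$ shows that, for any $s_{l,r}\to t_l$ and all large $r$,
\begin{equation}\label{eq:immerse}
\norm{\vartheta_r-\vartheta_r'}\le C\max_{l\le J}|y_r(s_{l,r})-y_r'(s_{l,r})| .
\end{equation}
Here and below, the constants do not depend on $r$.

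\medskip\noindent\textbf{Step 3 (The zeros move at most linearly).}
Fix a sufficiently small closed disc $D_l\subset\Pi_{t_l}$ centered at $t_l$. Since $y_r\to y$ in $C^1(D_l)$, for large $r$ the function $y_r$ has a nondegenerate zero $s_{l,r}\to t_l$ in $D_l$, and
\[
|y_r(t)|\ge c\norm{t-s_{l,r}},\qquad|\psi_r(t)|\ge c\qquad(t\in D_l).
\]
Thus $\phi_r$ has winding number $\pm1$ on each circle in $D_l$ centered at $s_{l,r}$. Put $\delta_r=\norm{\phi_r-\phi_r'}_*$, which tends to $0$. If the radius $\varrho$ of the circle exceeds $C\delta_r$, then $|\phi_r-\phi_r'|<|\phi_r|$ on it, so $\phi_r'$ also has winding number $\pm1$. Since $F_r'\in\cW$, the function $y_r'$ has a zero within distance $\varrho$ of $s_{l,r}$. The $y_r'$ are uniformly Lipschitz, so letting $\varrho\downarrow C\delta_r$ gives $|y_r'(s_{l,r})|\le C'\delta_r$. By \eqref{eq:immerse}, $\Wb(\nu_r,\nu_r')\le C''\delta_r$ for large $r$. This contradicts the choice of the sequences.
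\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}
\begin{proof}
\textbf{Step 1 (Concentration).}
Let $\zeta_n=\norm{\hat\phi_n-\phi_1}_*$. We have $|e^{\iota\ip xs}-e^{\iota\ip xt}|\le2(\norm x\norm{s-t})^{\alpha/2}$. So the real and imaginary parts of the functions $x\mapsto e^{\iota\ip xt}$, $\norm t\le2^j$, have $L^2$ bracketing numbers $N(\eta)\le(C2^j\eta^{-2/\alpha})^d$ for $\eta\le1$. For a class bounded by one, the expected uniform deviation of sample means is at most $Cn^{-1/2}\int_0^1\sqrt{1+\ln N(\eta)}\,d\eta$ \cite[Corollary 19.35]{vdV}. Summing over dyadic shells,
\[
\E\zeta_n\le C\sum_{j\ge0}2^{-j}\sqrt{(j+1)/n}\le A/\sqrt n,
\]
where $A$ depends on $d,\alpha,M$. Changing one sample changes $\zeta_n$ by at most $2/n$. By McDiarmid's inequality, with probability at least $1-\delta$,
\[
\zeta_n\le\bigl(A+\sqrt{2\ln(1/\delta)}\bigr)/\sqrt n .
\]
For large $n$ and the stated range of $\delta$, the right side is at most $n^{-1/4}$.

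\medskip\noindent\textbf{Step 2 (Application of stability).}
On this event $\hat d_k\le\zeta_n\le n^{-1/4}$, so $\hat k\le k$. The fitted characteristic function is within $3n^{-1/4}$ of $\phi_1$, and hence within $\epsilon_0$ of $\phi$ for large $n$. By Theorem~\ref{thm:stable}, $\hat\nu$ has exactly $k$ atoms, so $\hat k=k$. The fit is then within $\hat d_k+1/n+\zeta_n\le2\zeta_n+1/n$ of $\phi_1$. Theorem~\ref{thm:stable} gives $\Wb(\hat\nu,\nu_1)\le C_0(2\zeta_n+1/n)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cubic}}
\begin{proof}
\textbf{Step 1 (Reduction to uniform phases).}
By (B1), the homomorphism $\pi(t)=(e^{\iota\ip{\mu_i-\mu_1}t})_{i\ge2}$ maps $\R^d$ onto the torus. Each point $z$ has a preimage $v(z)$, measurable in $z$, of norm at most $\varrho=\pi\sqrt k/\lambda\le T/(2d)$. Let $z$ be uniform and let $A$ be a Borel set of Haar measure $|A|$. Then $\PP(\pi(t+v(z))\in A)=|A|$ for every $t$. Integrating over the balls $B_{T-\varrho}$ and $B_{T+\varrho}$ gives
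\[
|A|\operatorname{vol}(B_{T-\varrho})\le\operatorname{vol}\{t\in B_T:\pi(t)\in A\}\le|A|\operatorname{vol}(B_{T+\varrho}).
\]
So the density of $\pi(t)$ lies in $[\frac12,2]$. The quantities $|y|$ and $|q(u^\circ)|$ do not change when all $u_i$ are rotated together. At the cost of a factor two, we may therefore assume that the $u_i$ have independent uniform phases. Conditioning on all but the longest side gives $\PP(|y|\le\eta)\le\eta/w_{\max}\le k\eta$, which proves the first claim.

\medskip\noindent\textbf{Step 2 (Reduction to boundedly many sides).}
Write $q$ as a polynomial in the coordinates $u_2,\dots,u_k$ of $\HH$. Some monomial has a coefficient of modulus at least $k^{-3/2}\norm q$. Let $k_0=\lceil2\kappa\rceil+5$, and choose a set $I$ of $\min(k,k_0)$ indices containing $1$ and the indices of that monomial. Until Step 4, rescale the sides so that $w_{\min}=1$ and $w_{\max}\le\kappa$.

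Suppose that $k>k_0$, and let $s=\sum_{j\notin I}u_j$, which is almost surely nonzero. We bound $|s|$ by the identity behind Weyl's mean motion formula \cite{Weyl}. We have
\[
\re\frac{u_j}s=\frac12+\frac12\cdot\frac{w_j^2-|s-u_j|^2}{|s|^2}.
\]
Given the other sides, the last fraction is zero or a Poisson kernel up to sign. So $\re(u_j/s)$ is integrable, with conditional mean at most $\mathbf 1\{|s-u_j|\le w_j\}$. Summing over $j\notin I$ gives $1\le k\,\PP(|s|\le2\kappa)$.

Represent $(u_j)_{j\notin I}$ as $\zeta v$, where $v$ has the same law and $\zeta$ is an independent uniform phase. Condition on a value of $v$ whose sum $s_0$ satisfies $|s_0|\le2\kappa$. Then $y=\sum_{i\in I}u_i+\zeta s_0$, and $q(u_2,\dots,u_k)$ is a homogeneous cubic in $(u_i)_{i\in I\setminus\{1\}}$ and $\zeta$ that retains the chosen coefficient. Let $\tilde q$ be this cubic divided by the largest modulus of its coefficients. If $k\le k_0$, we omit $\zeta$ and $s_0$. By (B2), in either case the parameters $((w_i)_{i\in I},s_0,\tilde q)$ range over a compact set that depends only on $\kappa$.

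\medskip\noindent\textbf{Step 3 (Compactness).}
For each parameter value, there is a choice of phases at which $y=0$, the sides $(u_i)_{i\in I}$ are not all parallel, and $\tilde q\ne0$. If $s_0\ne0$, this follows from Lemma~\ref{lem:polygon}(b) for the polygon with the additional side $\zeta s_0$. If $s_0=0$, first fix $\zeta$ so that $\tilde q(\cdot,\zeta)\not\equiv0$, and use the polygon with the sides in $I$; use the same polygon if $k\le k_0$. In each case there are at least five sides, and each is shorter than the sum of the others, by the choice of $k_0$ or by (B2). The polynomial $Q$ then has degree at least four, so it cannot divide a nonzero polynomial of degree at most three.

At such a point, $y$ is a submersion onto $\C$. By the implicit function theorem with parameters, there is $c>0$ such that
\[
\PP\bigl(|y|\le\eta',\ |\tilde q|\ge c\bigr)\ge c\,\eta'^2\qquad(0<\eta'\le c)
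\]
for all nearby parameter values. A finite subcover gives a single constant $c=c(\kappa)$.

\medskip\noindent\textbf{Step 4 (Assembly).}
Return to the original scale, where $w_{\min}\ge1/(\kappa k)$. For $\eta\le cw_{\min}$, with probability at least $c\eta^2/k$ we have
\[
|y|\le\eta\qquad\text{and}\qquad|q(u-ye_1)|\ge c\,w_{\min}^3k^{-3/2}\norm q .
\]
On this event $|q(u^\circ)-q(u-ye_1)|\le C\eta\norm q$. The second claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:alg}}
\begin{proof}
We write $K$ for quantities of the form $C_\kappa(dR/(\lambda\beta\delta))^C$. They may change from line to line and do not depend on $\eta$. We assume throughout that $\eta\le1/K$.

\medskip\noindent\textbf{Step 1 (The good event).}
Take $L=\lceil K\eta^{-4}\rceil$ and $n=\lceil KL\eta^{-2}\rceil$. With probability at least $1-\delta/2$, the following hold.
\begin{enumerate}
\item[(a)] For every $l$, the sample versions of $\phi(t_l),G(t_l),H(t_l)$ are within $\eta$ of their means.
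\item[(b)] At most $KL\eta$ indices satisfy $|y(t_l)|\le3\eta/\beta$.
\item[(c)] For all homogeneous cubics $q$, we have $\frac1L\sum_{l:\,|y(t_l)|\le\eta}|q(u^\circ(t_l))|^2\ge\eta^2\norm q^2/K$.
\end{enumerate}
Item (a) follows from Chebyshev's inequality and a union bound. Item (b) follows from Lemma~\ref{lem:cubic} and Markov's inequality. For (c), the left side is a Hermitian form in the at most $k^3$ coefficients of $q$. Each coefficient is at most $K\norm q$, and each entry of the form is an average of independent variables bounded by one. Apply Chebyshev's inequality to each entry, and then Lemma~\ref{lem:cubic}.

By (a), $\cI$ contains every $l$ with $|y(t_l)|\le\eta$, and each $l\in\cI$ has $|y(t_l)|\le3\eta/\beta$. Hence $0<|\cI|\le KL\eta$. Since $g(\mathbf 1)=0$, \eqref{eq:GH} gives
\begin{equation}\label{eq:Gerr}
\hat G_l=\psi(t_l)\,g(u^\circ(t_l))+O(K\eta)\qquad(l\in\cI).
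\end{equation}

\medskip\noindent\textbf{Step 2 (The order and the subspace).}
For a real unit vector $x\perp V$, \eqref{eq:Gerr} gives $x^\tp\hat Cx\le K\eta^3$. For a unit vector $x\in V$, the cubic $q(u)=(x^\tp g(u))^3$ has $\norm q\ge\lambda^3$, and $|x^\tp g(u^\circ)|^2\ge|q(u^\circ)|^2/K$. By (c),
\[
x^\tp\hat Cx\ge\eta^2/K-K\eta^3 .
\]
The Courant--Fischer theorem shows that $k-1$ eigenvalues of $\hat C$ are at least $\eta^2/K$ and that the others are at most $K\eta^3$. So $\hat k=k$.

For a unit vector $x\perp V$ we also obtain $\norm{\hat V^\tp x}^2\eta^2/K\le x^\tp\hat Cx\le K\eta^3$. The angle between $V$ and the range of $\hat V$ is therefore at most $K\sqrt\eta$. Thus $\norm{\mu_i-\hat V\hat V^\tp\mu_i}\le K\sqrt\eta$, and the projected means $\hat V^\tp\mu_i$ satisfy (B1) with $\lambda/2$. From now on, $g,S,\ell_i,\cT$ are formed from the projected means, while $u(t)$ keeps its meaning. Multiplying by $\hat V^\tp$ and $\hat V$ shows that \eqref{eq:GH} and \eqref{eq:Gerr} remain valid.

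\medskip\noindent\textbf{Step 3 (The least-squares problem).}
For $l\in\cI$, equation \eqref{eq:linear} holds for $\hat G_l,\hat H_l$ up to an error $K\eta$. So $\cT$, which is feasible by \eqref{eq:S}, has objective value at most $K\eta^3$. Therefore $\cE=\hat\cT-\cT$ satisfies
\begin{equation}\label{eq:ls}
\frac1L\sum_{l\in\cI}\norm{P_l\,\cE(\hat G_l)P_l^\tp}^2\le K\eta^3 .
\end{equation}
By Lemma~\ref{lem:trace}, there are real orthonormal vectors $v,x$ with $|x^\tp\cE(v)x|\ge\norm\cE/K$. For $z\in\C^{k-1}$, define
\[
h(z)=(v^\tp z)x-(x^\tp z)v,\qquad p(z)=h(z)^\tp\cE(z)h(z).
\]
Then $p(v)=x^\tp\cE(v)x$, so the cubic $q=p\circ g$ has $\norm q\ge\norm\cE/K$. Since $h(z)^\tp z=0$, we have $h(\hat G_l)^\tp P_l=h(\hat G_l)^\tp$, and hence $|p(\hat G_l)|\le K\norm{P_l\,\cE(\hat G_l)P_l^\tp}$. By \eqref{eq:Gerr},
\[
p(\hat G_l)=\psi(t_l)^3q(u^\circ(t_l))+O(K\eta\norm\cE).
\]
Combining this with (c) and \eqref{eq:ls} yields $\norm\cE^2(\eta^2/K-K\eta^3)\le K\eta^3$. So $\norm\cE\le K\sqrt\eta$.

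\medskip\noindent\textbf{Step 4 (Means and weights).}
The eigenvalues of $S$ lie in $[\lambda^2/4,K]$. By \eqref{eq:S}, the matrices $\hat S$ and $\hat S^{\pm1/2}$ are within $K\sqrt\eta$ of their targets. Since $(\ell_i-\ell_j)(\hat V^\tp(\mu_i-\mu_j))=2$, we have $\norm{\ell_i-\ell_j}\ge1/R$. With probability at least $1-\delta/2$, the Gaussian vector $v$ drawn by the algorithm therefore has $\norm v\le K$, and the eigenvalues $\ell_i(v)$ in \eqref{eq:pencil} are $1/K$-separated.

The computed matrix is within $K\sqrt\eta$ of \eqref{eq:pencil}. By the Davis--Kahan theorem, its unit eigenvectors are within $K\sqrt\eta$ of $\pm z_i$, and the first coordinate $k^{-1/2}$ fixes the sign. Hence $\norm{\hat V\hat\mu_i-\mu_i}\le K\sqrt\eta$ after relabeling. By \eqref{eq:Gerr}, $|\ell_i(\hat G_l)|=|\psi(t_l)|w_i+O(K\eta)$, so $|\hat w_i-w_i|\le K\sqrt\eta$.

Thus $\Wb(\hat\nu,\nu)\le K\sqrt\eta$, and we take $\eta=(\epsilon/K)^2$. The sample averages cost $O(nLd^2)$ operations, and the remaining linear algebra is polynomial in $L$ and $d$.
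\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}\label{lem:polygon}
Let $w_1,\dots,w_k>0$, each smaller than the sum of the others.
\begin{enumerate}
\item[(a)] The polygon space $\cP$ is nonempty and spans $\HH$ over $\C$.
\item[(b)] Let $k\ge5$. The polynomial $Q(u)=\sum_iw_i^2\prod_{j\ne i}u_j$, of degree $k-1$, vanishes on $\cP$. It divides every polynomial on $\HH$ that vanishes on a nonempty open subset of $\cP$.
\item[(c)] Let $k\ge5$. If $A$ is Hermitian and $u^*Au=0$ on $\cP$, then $(e_a-e_b)^\tp A(e_{a'}-e_{b'})=0$ for all distinct $a,b,a',b'$. Also, $u_a/u_b$ takes infinitely many values on $\cP$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the classical fact that such lengths, in any prescribed order, are the sides of a convex polygon inscribed in a circle. No three vertices of this polygon are collinear.

(a) Suppose that $u\in\cP$ and that $u_a,u_b$ are not parallel. Let $h\ne0$ be the component of $u_a$ orthogonal to $s=u_a+u_b$. Reflecting these two sides in the line $\R s$ gives the polygon $u-2h(e_a-e_b)\in\cP$; we call this a flip. Any two sides can be made adjacent in an inscribed polygon. So the span of $\cP$ contains every $e_a-e_b$.

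(b) On $\cP$ we have $Q=\prod_ju_j\cdot\sum_i\bar u_i=0$. We next show that $Q$ is irreducible on $\HH$. Suppose that $Q=Q_1Q_2$ with nonconstant homogeneous factors. On $\HH_i=\HH\cap\{u_i=0\}$ we have $Q=w_i^2\prod_{j\ne i}u_j$. So the indices other than $i$ split into nonempty sets $N_i,N_i'$ such that, up to nonzero constants,
\[
Q_1|_{\HH_i}=\prod_{j\in N_i}u_j,\qquad Q_2|_{\HH_i}=\prod_{j\in N_i'}u_j .
\]
On $\HH_i\cap\HH_j$ the remaining $k-2\ge3$ coordinates are nonzero and pairwise non-proportional. Thus $j\in N_i$ if and only if $Q_1$ vanishes on $\HH_i\cap\HH_j$, which is equivalent to $i\in N_j$. If $j\in N_i'$, comparing the two expressions for $Q_1$ on $\HH_i\cap\HH_j$ gives $N_i=N_j$. Likewise, $j\in N_i$ implies $N_i'=N_j'$. Now take $i\in N_1$ and $j\in N_1'$. Then $i\in N_1=N_j$, so $j\in N_i$. But also $j\in N_1'=N_i'$, a contradiction.

Let a polynomial $p$ vanish on a neighborhood of a point in $\cP$. There, the equations $\sum w_i\cos\theta_i=\sum w_i\sin\theta_i=0$ express two angles as analytic functions of the other $k-2$. The identity $p=0$ persists for nearby complex values of these $k-2$ angles. For complex angles the two equations are equivalent to $\sum u_i=\sum w_i^2/u_i=0$. So $p$ vanishes on a nonempty open subset of the irreducible hypersurface $\{Q=0\}\subset\HH$, and $Q$ divides $p$.

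(c) Take an inscribed polygon whose first four sides have the indices $a,b,a',b'$. Since $k\ge5$, the diagonals $s=u_a+u_b$ and $s'=u_{a'}+u_{b'}$ are two sides of a nondegenerate triangle. We can thus vary $|s|$ over a small interval within $\cP$, keeping $|s'|$, $s+s'$ and the remaining sides fixed. This proves the last assertion. By the law of cosines, the angle between $s$ and $s'$ also ranges over an interval.

Let $h,h'$ belong to the flips of the two pairs. The alternating sum of $u^*Au$ over the four polygons generated by these flips is
\[
8\re\bigl(\bar hh'\,(e_a-e_b)^\tp A(e_{a'}-e_{b'})\bigr)=0 .
\]
As $\bar hh'$ is a nonzero real multiple of $\bar ss'$, whose argument ranges over an interval, the claim follows.
\end{proof}

\begin{lemma}\label{lem:trace}
Let $r\ge2$, and let $\cE$ be a linear map from $\R^r$ to the real symmetric $r\times r$ matrices with $\sum_a\cE(e_a)e_a=0$. If $|x^\tp\cE(v)x|\le\epsilon$ for all orthonormal pairs $v,x$, then $|\cE_{a;bc}|\le4\epsilon$ for all $a,b,c$.
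\end{lemma}

\begin{proof}
If $a\notin\{b,c\}$, then $|\cE_{a;bc}|\le\epsilon$, because the compression of $\cE(e_a)$ to $e_a^\perp$ has operator norm at most $\epsilon$. For $a\ne c$, apply the hypothesis to $v=(e_a\mp e_c)/\sqrt2$ and $x=(e_a\pm e_c)/\sqrt2$, and subtract. This gives $|2\cE_{a;ac}-\cE_{c;aa}-\cE_{c;cc}|\le2\sqrt2\,\epsilon$, and hence $|2\cE_{a;ac}-\cE_{c;cc}|\le4\epsilon$. Inserting this into $\sum_a\cE_{a;ac}=0$ yields $(r+1)|\cE_{c;cc}|\le4(r-1)\epsilon$. So $|\cE_{c;cc}|\le4\epsilon$, and then $|\cE_{a;ac}|\le4\epsilon$.
\end{proof}

\end{document}
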